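\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\scr}{\mathrm{SC}}
\newcommand{\scrp}{\mathrm{SC}_2}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Grh}{\mathcal{G}_{\lozenge}}

\title{Pairing strategies in $s$-of-$k$ games:\\ a linear score for rhombi and the exact score for cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $s$-of-$k$ game, Maker earns a point for every winning set of size $k$ in which she owns at least $s$ elements. Duch\^ene, Gledel and Stojakovi\'c introduced these games and made two conjectures about the score that Maker can secure with a pairing fixed before the game. We settle both.

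One conjecture says that no pairing secures all four vertices of a unit rhombus in the triangular grid. We disprove it with an explicit pairing of $142$ vertices, which can be checked by hand. It follows that on a two-dimensional grid with $n$ rhombi, a pairing secures at least $n/474-o(n)$ of them. The known upper bound $n/16$ is therefore tight up to a constant factor.

The other conjecture says that pairings are not optimal in the $2$-of-$2$ game on long cycles. We prove it by finding the pairing score of every cycle $C_n$: it is $\lfloor n/6\rfloor+1$ if $n\equiv 4\pmod 6$, and $\lfloor n/6\rfloor$ otherwise. Hence the restriction to pairings costs Maker $n/30+O(1)$ points.
\end{abstract}

\section{Introduction}

\subsection{Scoring games and pairings}

A Maker--Breaker game is played on a finite hypergraph, whose edges are called \emph{winning sets}. The two players take turns claiming vertices, and Maker tries to own an entire winning set; see Beck's book~\cite{beck}. In the scoring version, studied by Bagan et al.~\cite{incidence}, she tries to own as many winning sets as she can.

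Duch\^ene, Gledel and Stojakovi\'c~\cite{dgs} extended this model to \emph{$s$-of-$k$ games}. Here the hypergraph $\cG$ is $k$-uniform, and a winning set is worth a point if Maker owns at least $s$ of its vertices. Maker starts, and $\scr(\cG,s)$ is her score under optimal play.

A main theme of~\cite{dgs} is how much of this score survives when Maker has to fix her replies in advance. A \emph{pairing} is a family of disjoint pairs of vertices, and a \emph{transversal} of a pairing is a set formed by choosing one vertex from each pair. By answering each move of Breaker with its partner, Maker gets a transversal, whoever starts. However, Breaker decides which one. So the \emph{value} of a pairing is the smallest score of one of its transversals, and the \emph{pairing score} $\scrp(\cG,s)$ is the largest value of a pairing. This is how pairings are evaluated in~\cite[Theorem~4]{dgs}. Crediting Maker with her opening move as well would raise the pairing score by at most the maximum degree of $\cG$.

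For $s=k$, a pairing of positive value can be read as an unsatisfiable CNF formula, with the pairs as variables and the winning sets as clauses. This correspondence was exploited by Gebauer~\cite{gebauer} and by Gebauer, Szab\'o and Tardos~\cite{gst}, who were free to design the hypergraph. In the problems below the hypergraph is prescribed, and only the pairing can be chosen.

\subsection{The two conjectures}

In the \emph{rhombus game} $\Grh$, the board is a finite part of the triangular grid. The winning sets are its \emph{rhombi}, that is, the vertex sets of two unit triangles with a common side. In the language of Harary's achievement games, a rhombus is one of the four-cell animals on the hexagonal board~\cite{bh}. As in~\cite{dgs}, we write $n$ for the number of rhombi and assume that the grid is \emph{two-dimensional}: only $o(n)$ rhombi lie within any fixed distance of its boundary.

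It is shown in~\cite{dgs} that
\[
n/78-o(n)\le \scr(\Grh,4)\le n/16.
\]
The strategy behind the lower bound is adaptive. The concluding section of~\cite{dgs} conjectures that $\scrp(\Grh,4)=0$, so that no pairing secures even one rhombus. We show that the pairing score is in fact linear.

\begin{theorem}\label{thm:rhombus}
There is a pairing of $142$ vertices of the triangular grid such that every transversal contains a rhombus. Moreover, on two-dimensional grids with $n$ rhombi,
\[
\scrp(\Grh,4)\ge n/474-o(n).
\]
\end{theorem}

This was the only game in~\cite[Table~1]{dgs} for which the order of the pairing score was unknown. In all the games of that table, pairings now achieve a linear score whenever arbitrary strategies do.

The other conjecture concerns the $2$-of-$2$ game on a graph, called {\sc Incidence} in~\cite{incidence}, where Maker scores the edges with both ends in her possession. Answering a question of Dowden, Kang, Mikala\v{c}ki and Stojakovi\'c~\cite{dkms}, R\"aty~\cite{raty} proved that the optimal score on the cycle $C_n$ is $\lfloor (n+1)/5\rfloor$ when Breaker starts. Moving first never hurts Maker, and on a cycle it gains her only a bounded amount. Thus
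\begin{equation}\label{eq:raty}
\lfloor (n+1)/5\rfloor\le \scr(C_n,2)\le n/5+O(1).
\end{equation}
A computer search in~\cite[Section~1.2]{dgs} gave $\scrp(C_{14},2)=2$, while $\scr(C_{14},2)=3$. It is conjectured there that a gap persists for larger $n$. We determine the pairing score of all cycles, and also of all paths.

\begin{theorem}\label{thm:cycle}
For $n\ge3$, the path and the cycle on $n$ vertices satisfy
\[
\scrp(P_n,2)=\lfloor n/6\rfloor,
\qquad
\scrp(C_n,2)=
\begin{cases}
\lfloor n/6\rfloor+1 & \text{if } n\equiv 4 \pmod 6,\\
\lfloor n/6\rfloor & \text{otherwise.}
\end{cases}
\]
\end{theorem}

For $n\ge29$ we have $\lfloor (n+1)/5\rfloor\ge (n-3)/5>(n+2)/6$. So Theorem~\ref{thm:cycle} and~\eqref{eq:raty} prove the conjecture, with a linear gap.

\begin{corollary}\label{cor:gap}
We have $\scrp(C_n,2)<\scr(C_n,2)$ for all $n\ge 29$, and the difference is $n/30+O(1)$.
\end{corollary}

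\subsection{Exposition of the work}

Section~\ref{sec:general} contains a general bound for signed graphs of maximum degree at most four, which is our tool for cycles. Section~\ref{sec:rhombus} proves Theorem~\ref{thm:rhombus} and can be read on its own. Section~\ref{sec:cycle} proves Theorem~\ref{thm:cycle}. None of the proofs uses a computer. Table~\ref{tab:results} compares the results with what was known.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
Problem & $\scr$ & $\scrp$ in~\cite{dgs} & $\scrp$ in this paper\\ \hline
$\Grh$, $s=4$ & $\ge n/78$, $\le n/16$ & $\ge 0$, $\le n/16$ & $\ge n/474$ (Th~\ref{thm:rhombus})\\ \hline
$C_n$, $s=2$ & $n/5$ & computed for $n=14$ & $n/6$ (Th~\ref{thm:cycle})\\ \hline
\end{tabular}
\caption{Known and new bounds, up to $o(n)$ terms.}
\label{tab:results}
\end{table}

\section{A general result on signed graphs}\label{sec:general}

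A \emph{signed graph} is a multigraph $G$ in which each edge $e$ has a sign $\sigma(e)\in\{-1,1\}$. We write $m(G)$ for its number of edges. An assignment $x\colon V(G)\to\{-1,1\}$ \emph{frustrates} an edge $e=uv$ if $x(u)x(v)\ne\sigma(e)$. The \emph{frustration index} $F(G)$ is the least number of edges frustrated by an assignment.

A \emph{separation} of $G$ is a partition of its edges into two non-empty parts, such that at most one vertex is incident with edges of both parts. The frustration index is additive over a separation. Indeed, we can negate an optimal assignment of one part to make it agree with the other at the common vertex. A \emph{block} is a signed graph with at least one edge, no isolated vertex and no separation.

We call $G$ \emph{clean} if it has no loops, its maximum degree is at most four, and any two parallel edges have the same sign. Finally, let
\[
\delta(G)=
\begin{cases}
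2 & \text{if all vertices have degree $4$,}\\
1 & \text{if one vertex has degree $2$ and all others have degree $4$,}\\
0 & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:signed}
Every clean block $G$ satisfies $3F(G)\le m(G)+\delta(G)$.
\end{lemma}

For simple graphs with only negative edges, this is essentially the classical bound on the maximum cut that follows from Brooks' theorem. Bounds for signed graphs of maximum degree three can be found in~\cite{clw,sivaraman}.

\begin{proof}
We use induction on $m=m(G)$. We first claim that
\begin{equation}\label{eq:sub}
3F(G')\le m(G')\quad\text{for every subgraph $G'$ of $G$ with fewer than $m$ edges.}
\end{equation}
Discard the isolated vertices of $G'$, and split it along separations until only blocks remain. Let $H$ be one of these blocks. If $\delta(H)>0$, then at most one vertex of $H$ has room for an edge of $G$ outside $H$. Then $E(H)$ and $E(G)\setminus E(H)$ form a separation of $G$, which is impossible. So $\delta(H)=0$, and induction gives $3F(H)\le m(H)$. Summing over the blocks proves~\eqref{eq:sub}.

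If a vertex $v$ has degree $d$, then assigning it last shows that $F(G)\le F(G-v)+\lfloor d/2\rfloor$. By~\eqref{eq:sub},
\[
3F(G)\le m-d+3\lfloor d/2\rfloor .
\]
The right-hand side is at most $m$ for $d\in\{1,3\}$, and equals $m+2$ for $d=4$. This proves the lemma if $G$ has a vertex of odd degree or is $4$-regular.

We may therefore assume that some vertex $v$ has degree two, with edges $vu$ and $vw$. If $u=w$, these edges have the same sign. Then $F(G)=F(G-v)$, and we are done by~\eqref{eq:sub}.

Suppose that $u\ne w$. Let $G^*$ be $G-v$ with a new edge $e=uw$ of sign $\sigma(vu)\sigma(vw)$. Given an assignment of $G^*$, choose $x(v)$ so that $vu$ is not frustrated. Then $vw$ is frustrated exactly when $e$ is, so $F(G)\le F(G^*)$.

If $G$ has an edge $f$ between $u$ and $w$ with $\sigma(f)=-\sigma(e)$, then every assignment frustrates exactly one of $e$ and $f$. Using~\eqref{eq:sub}, we get
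\[
3F(G)\le 3F(G-v-f)+3\le (m-3)+3=m.
\]
If there is no such edge, then $G^*$ is clean. It is also a block, since a separation of $G^*$ becomes a separation of $G$ when $e$ is replaced by $vu$ and $vw$. Furthermore $\delta(G^*)\le\delta(G)+1$, because $\delta(G^*)=2$ implies $\delta(G)=1$. By induction,
\[
3F(G)\le (m-1)+\delta(G^*)\le m+\delta(G). \qedhere
\]
\end{proof}

\section{Triangular grid, rhombus, $k=4$}\label{sec:rhombus}

We identify the vertices of the infinite triangular grid with the complex numbers
\[
\Lambda=\{a+b\omega: a,b\in\mathbb Z\},\qquad \omega=e^{i\pi/3}.
\]
Note that $\omega^2=\omega-1$ and $\omega^3=-1$. A set of vertices is \emph{rhombus-free} if it contains no rhombus.

\subsection{One wheel}

The \emph{wheel} with \emph{center} $c$ consists of $c$ and its six neighbors, which form its \emph{rim}. The center and any three consecutive rim vertices form a rhombus. These are the only rhombi that the construction uses.

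\begin{lemma}\label{lem:wheel}
Let a wheel have center $c$ and rim $v_0,\dots,v_5$ in cyclic order. Let $S$ be a rhombus-free set containing $c$ and $v_0$.
\begin{enumerate}
\item[(a)] If $S$ meets both $\{v_1,v_4\}$ and $\{v_2,v_5\}$, then $v_2,v_4\in S$ and $v_3\notin S$.
\item[(b)] If $S$ meets both $\{v_1,v_4\}$ and $\{v_3,v_5\}$, then $v_2\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $c\in S$, no three consecutive rim vertices lie in $S$.

(a) Each of $v_2$ and $v_5$ extends $v_0,v_1$ to three consecutive vertices, and one of them lies in $S$. Hence $v_1\notin S$, and so $v_4\in S$. By symmetry, $v_5\notin S$ and $v_2\in S$. As $v_3$ lies between $v_2$ and $v_4$, it is not in $S$.

(b) Suppose that $v_2\in S$. Then $v_1\notin S$, so $v_4\in S$. Since $v_3$ or $v_5$ lies in $S$, the set $S$ contains $v_2,v_3,v_4$ or $v_4,v_5,v_0$, a contradiction.
\end{proof}

Part (a) is the source of Maker's advantage. She invests a center and one rim vertex. In return she gets two rim vertices, and also the partner of $v_3$, which we are free to place at the center of another wheel. One of the two rim vertices will start a chain of such steps. The other will wait until the chain comes back to it, and then part (b) applies.

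\subsection{A ring of six wheels}

Let $R$ be the union of the six wheels with centers $c_j=2\omega^j$, where indices are taken modulo $6$. Put
\[
u_j=\omega^j,\quad z_j=(1+\omega)\omega^j,\quad p_j=(2+\omega)\omega^j,\quad q_j=(3-\omega)\omega^j,\quad w_j=3\omega^j .
\]
We have $z_{j-1}=(2-\omega)\omega^j$, so the rim around $c_j$ is, in cyclic order,
\[
w_j,\ p_j,\ z_j,\ u_j,\ z_{j-1},\ q_j .
\]
The $36$ vertices $c_j,u_j,z_j,p_j,q_j,w_j$ are distinct; see Figure~\ref{fig:ring}. Let $\cP_R$ consist of the following $17$ pairs:
\[
\begin{array}{lll@{\qquad}l}
\{p_0,z_5\}, & \{q_0,z_0\}, & \{u_0,c_1\}, & \\[2pt]
\{u_j,w_j\}, & \{q_j,z_j\}, & \{p_j,c_{j+1}\} & \text{for } j=1,2,3,4,\\[2pt]
\{u_5,w_5\}, & \{p_5,q_5\}. & &
\end{array}
\]
Every vertex of $R$ other than $c_0$ and $w_0$ occurs in exactly one pair.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.5,
  vx/.style={circle,draw,fill=white,inner sep=0pt,minimum size=15pt,font=\scriptsize},
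  inpair/.style={very thick,blue!70!black},
  outpair/.style={very thick,dashed,red!80!black}]
\foreach \idx in {0,...,5}{
  \begin{scope}[rotate={60*\idx}]
    \foreach \ang in {0,60,...,300}{
      \filldraw[fill=black!6,draw=black!25] (2,0) -- +(\ang:1) -- +({\ang+60}:1) -- cycle;}
  \end{scope}}
\foreach \idx in {0,...,5}{
  \begin{scope}[rotate={60*\idx}]
    \node[vx] (u\idx) at (1,0) {$u_{\idx}$};
    \node[vx] (c\idx) at (2,0) {$c_{\idx}$};
    \node[vx] (w\idx) at (3,0) {$w_{\idx}$};
    \node[vx] (z\idx) at (1.5,0.866) {$z_{\idx}$};
    \node[vx] (p\idx) at (2.5,0.866) {$p_{\idx}$};
    \node[vx] (q\idx) at (2.5,-0.866) {$q_{\idx}$};
  \end{scope}}
\node[vx,fill=yellow!60] at (2,0) {$c_0$};
\node[vx,fill=yellow!60] at (3,0) {$w_0$};
\foreach \idx in {0,...,4}{\draw[inpair] (q\idx) to[bend left=30] (z\idx);}
\foreach \idx in {1,...,5}{\draw[inpair] (u\idx) to[bend left=30] (w\idx);}
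\draw[inpair] (p0) to[bend left=30] (z5);
\draw[inpair] (p5) -- (q5);
\draw[outpair] (u0) -- (c1);
\draw[outpair] (p1) -- (c2);
\draw[outpair] (p2) -- (c3);
\draw[outpair] (p3) -- (c4);
\draw[outpair] (p4) -- (c5);
\end{tikzpicture}
\caption{The ring $R$ and the pairing $\cP_R$. Solid pairs lie in a single rim. Dashed pairs give Maker the center of the next wheel. The vertices $c_0$ and $w_0$ are unpaired.}
\label{fig:ring}
\end{figure}

\begin{lemma}\label{lem:ring}
If a set $S$ contains $c_0$ and $w_0$ and meets every pair of $\cP_R$, then $S$ contains a rhombus.
\end{lemma}

\begin{proof}
Suppose that $S$ is rhombus-free. Apply Lemma~\ref{lem:wheel}(a) at $c_0$ with
\[
(v_0,\dots,v_5)=(w_0,p_0,z_0,u_0,z_5,q_0),
\]
using the pairs $\{p_0,z_5\}$ and $\{z_0,q_0\}$. We obtain $z_0,z_5\in S$ and $u_0\notin S$. The pair $\{u_0,c_1\}$ then gives $c_1\in S$.

Now let $1\le j\le4$, and assume that $c_j,z_{j-1}\in S$. Apply Lemma~\ref{lem:wheel}(a) at $c_j$ with
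\[
(v_0,\dots,v_5)=(z_{j-1},q_j,w_j,p_j,z_j,u_j),
\]
using the pairs $\{q_j,z_j\}$ and $\{w_j,u_j\}$. We obtain $z_j\in S$ and $p_j\notin S$, and hence $c_{j+1}\in S$.

After these four steps, $S$ contains $c_5$ and $z_4$. It also contains $z_5$, from the first wheel. This contradicts Lemma~\ref{lem:wheel}(b), applied at $c_5$ with
\[
(v_0,\dots,v_5)=(z_5,u_5,z_4,q_5,w_5,p_5)
\]
and the pairs $\{u_5,w_5\}$ and $\{q_5,p_5\}$.
\end{proof}

The ring occupies only three of the six neighbors of $w_0$. This leaves room for a second ring on the other side of $w_0$.

\begin{lemma}\label{lem:double}
The set $D=(R-3)\cup(3-R)$ has $71$ vertices, one of which is $0$. There is a pairing $\cP_D$ of $D\setminus\{0\}$ such that every set that contains $0$ and meets all pairs of $\cP_D$ contains a rhombus.
\end{lemma}

\begin{proof}
The maps $z\mapsto z-3$ and $z\mapsto 3-z$ are symmetries of the grid. Both send $w_0=3$ to $0$, and they send $c_0=2$ to $-1$ and $1$, respectively. Every vertex of $R$ other than $w_0$ has real part less than $3$. So the two images of $R$ share only the vertex $0$, and $|D|=71$.

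Let $\cP_D$ consist of the two images of $\cP_R$ and the pair $\{-1,1\}$. A set as in the statement contains $0$ and one of $-1,1$. Hence Lemma~\ref{lem:ring} applies to one of the two rings.
\end{proof}

\subsection{Rhombus with $s=4$}

It remains to give Maker the middle vertex of a copy of $D$. We do this by pairing the middle vertices of two copies, as is done for triangles in~\cite[Theorem~8]{dgs}.

\begin{proof}[Proof of Theorem~\ref{thm:rhombus}]
Take two disjoint translates $D+t$ and $D+t'$, each with its translate of $\cP_D$, and add the pair $\{t,t'\}$. This is a pairing of $142$ vertices. Every transversal contains $t$ or $t'$, so it contains a rhombus by Lemma~\ref{lem:double}.

Next we pack translates of $D$. Each vertex $a+b\omega$ of $R$ has $|a|,|b|,|a+b|\le3$, so $D$ lies in the elongated hexagon
\[
T=\{a+b\omega\in\Lambda:\ |a|\le 6,\ |b|\le3,\ |a+b|\le 6\}.
\]
Consider the homomorphism $\varphi\colon\Lambda\to\mathbb Z/79\mathbb Z$ given by $\varphi(a+b\omega)=a-22b$. It maps the rows $b=0,1,2,3$ of $T$ bijectively onto the intervals
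\[
[-6,6],\qquad [-28,-17],\qquad [29,39],\qquad [7,16],
\]
and the rows $b=-1,-2,-3$ onto the negatives of the last three. These seven intervals partition $[-39,39]$. So $|T|=79$, and the translates $T+t$ with $t\in\ker\varphi$ partition $\Lambda$.

Assign each rhombus to its vertex with lexicographically smallest coordinates $(a,b)$. There are three rhombi up to translation, so every vertex of $\Lambda$ receives three rhombi and every tile receives $237$. Since the grid is two-dimensional, all but $o(n)$ of its rhombi are assigned to tiles that lie entirely inside it. Hence there are at least $n/237-o(n)$ such tiles.

Group these tiles in twos, leaving out at most one, and use the pairing of $142$ vertices in each group. Every transversal contains a rhombus in each of the at least $n/474-o(n)$ groups.
\end{proof}

All pairs of $\cP_D$ join vertices at distance two in the grid. So on the board $D$, Maker can open at $0$ and then claim a rhombus using only replies at distance two. Replies at distance one never suffice.

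\begin{observation}
Let $\cP$ be a pairing in which every pair is an edge of the triangular grid, and let $v$ be an unpaired vertex. Then $\cP$ has a transversal $S$ such that $S\cup\{v\}$ is rhombus-free.
\end{observation}

\begin{proof}
Every rhombus meets all four cosets of $2\Lambda$ in $\Lambda$. Choose a coset that does not contain $v$. Adjacent vertices lie in different cosets, so some transversal avoids the chosen one.
\end{proof}

\section{Cycle, edge, $k=2$}\label{sec:cycle}

\subsection{Upper bound}

We look for a two-coloring of the cycle that splits every pair and has few monochromatic edges. Breaker then gives Maker the color class with fewer edges. The induction passes through degenerate cycles, so we phrase it in terms of words.

A \emph{word} is a sequence $W=t_1\dots t_n$ of $n\ge0$ distinct \emph{positions}, together with a pairing of some of them. The partner of a position $y$ is written $\bar y$. The \emph{links} of $W$ are $t_1t_2,\dots,t_{n-1}t_n,t_nt_1$. There are always $n$ links; for $n=1$, the only link joins $t_1$ to itself. A coloring of the positions with $-1$ and $1$ is \emph{legal} if partners get different colors. Let $\mu(W)$ be the least number of monochromatic links in a legal coloring. This number does not change under cyclic shifts. A subword inherits the pairs that it contains entirely.

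\begin{lemma}\label{lem:word}
Every word $W$ of length $n$ satisfies $3\mu(W)\le n+2$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0,1,2$ we have $\mu(W)=0,1,0$, respectively. Let $n\ge3$. We will use the following remark.
\begin{itemize}
\item[$(*)$] Suppose that in a colored segment $yA\bar y$, the color of $y$ differs from that of $\bar y$, and from that of the first position of $A$ if there is one. Then the number of monochromatic links among the $|A|+1$ links along the segment equals the number of monochromatic links of the word $A$.
\end{itemize}
This is clear if $A$ is empty. Otherwise, the first link of the segment is not monochromatic. Also $\bar y$ has the color of the first position of $A$, so the last link of the segment behaves like the closing link of $A$.

\medskip
\noindent\emph{Case 1: some cyclic shift of $W$ has the form $yA\bar yB$, where no pair meets both $A$ and $B$.}
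Here $A$ or $B$ may be empty. Take optimal legal colorings of $A$ and $B$. After negating them if necessary, $A$ starts with $-1$ and $B$ starts with $1$, whenever they are non-empty. Color $y$ with $1$ and $\bar y$ with $-1$. The result is legal, and $(*)$ applies to both $yA\bar y$ and $\bar yBy$. Hence
\[
3\mu(W)\le 3\mu(A)+3\mu(B)\le |A|+|B|+4=n+2 .
\]

\noindent\emph{Case 2: some cyclic shift of $W$ has the form $yt\bar yB$, where $t$ is a single position.}
Color $B$ optimally, and color $y$ and $\bar y$ so that $(*)$ applies to $\bar yBy$. Color $t$ differently from its partner, or arbitrarily if it has none. Exactly one of the links $yt$ and $t\bar y$ is monochromatic. Hence
\[
3\mu(W)\le 3\mu(B)+3\le (n-3)+2+3=n+2 .
\]

\noindent\emph{Case 3: neither of the above holds.}
Form a multigraph $G$ whose edges are the $n$ links, by identifying each position with its partner. Write $[t]$ for the vertex of $G$ that contains the position $t$. Fix a legal coloring $\varepsilon$, and give the link $tt'$ the sign $-\varepsilon(t)\varepsilon(t')$. The legal colorings are exactly the maps $t\mapsto\varepsilon(t)\,x([t])$, where $x$ is an assignment of $G$. A link is monochromatic in such a coloring if and only if $x$ frustrates it. Thus $\mu(W)=F(G)$. By Lemma~\ref{lem:signed}, it suffices to show that $G$ is a clean block.

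Every vertex of $G$ has degree two or four. A loop would come from two consecutive partners, which is Case~1 with $A$ empty. Two parallel links without a common position have the form $yt$ and $\bar y\bar t$, so they have the same sign. Two parallel links with a common position form a segment $yt\bar y$, which is Case~2. So $G$ is clean.

Suppose that $G$ has a separation. Going around the cycle, we find at least two positions whose two links lie in different parts. All such positions belong to the single vertex of $G$ that is incident with both parts. So there are exactly two of them, and they are partners $y,\bar y$. Write $W=yA\bar yB$ after a cyclic shift. One part consists of the links along $yA\bar y$, and the other of the links along $\bar yBy$. As Case~1 does not hold, some pair meets both $A$ and $B$. That pair is a second vertex incident with both parts, a contradiction. So $G$ is a block.
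\end{proof}

\begin{corollary}\label{cor:upper}
We have $\scrp(C_n,2)\le (n+2)/6$ for $n\ge3$, and $\scrp(P_n,2)\le n/6$ for $n\ge1$.
\end{corollary}

\begin{proof}
For any pairing of $C_n$, Lemma~\ref{lem:word} gives a legal coloring with at most $(n+2)/3$ monochromatic edges. Both color classes contain a transversal, and one of them spans at most $(n+2)/6$ edges.

Now suppose that a pairing of $P_n$ has value $r$. Three consecutive copies of it form a pairing of $C_{3n}$ of value at least $3r$. Hence $3r\le(3n+2)/6$, that is, $6r\le n+2/3$. As $r$ and $n$ are integers, $6r\le n$.
\end{proof}

\subsection{The exact score}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $q=\lfloor n/6\rfloor$. Pair six consecutive vertices according to the pattern
\[
a\ \ x\ \ \bar a\ \ b\ \ \bar x\ \ \bar b .
\]
A transversal contains $x$ or $\bar x$, together with one of the two neighbors of that vertex. So $q$ disjoint copies of the pattern give a pairing of value at least $q$, both on $P_n$ and on $C_n$. By Corollary~\ref{cor:upper}, this is optimal for $P_n$, and for $C_n$ when $n\equiv0,1,2,3\pmod 6$.

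If $n=6q+5$, then every pairing of $C_n$ leaves a vertex unpaired, and no transversal contains that vertex. So the value is at most $\scrp(P_{n-1},2)=q$.

Finally, let $n=6q+4$. Corollary~\ref{cor:upper} gives the upper bound $q+1$. Use $q$ copies of the pattern above, followed by $c\ d\ \bar c\ \bar d$, and let $S$ be a transversal. The cycle is regular and $|S|=n/2$, so $S$ and its complement span the same number of edges. There are $2q+1$ disjoint paths on three vertices whose ends are partners: two in each copy of the pattern, and $c\,d\,\bar c$. Each of them has an edge inside $S$ or inside its complement. Therefore $S$ spans at least $\lceil (2q+1)/2\rceil=q+1$ edges.
\end{proof}

\section*{Conclusion}

In both games, a pairing keeps a constant fraction of Maker's optimal score. On cycles this fraction tends to $5/6$. For rhombi we have determined only the order of magnitude,
\[
n/474-o(n)\le\scrp(\Grh,4)\le n/16,
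\]
and we do not claim that either $474$ or $142$ is best possible. In particular, it remains open whether $\scr(\Grh,4)-\scrp(\Grh,4)$ is linear in $n$, as the corresponding difference is for cycles. It would also be interesting to know whether every animal that Maker can build on the hexagonal board can be secured by a pairing.

\end{document}
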